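# What N Tables Can Achieve: Sharp Mean-Squared Error Limits for 2RA Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

2RA Q-learning keeps $N$ tables and bootstraps from their average. With equal weights, its asymptotic mean-squared error (AMSE) does not depend on $N$. We determine how far this can be improved when the positive averaging weights, the random selection of tables and the learning-rate constants are free. We consider the tabular asynchronous setting with a unique optimal policy, learning rates inversely proportional to visit counts, the usual stability condition, and a regularization radius $o(1/n)$. Let $H=1/(1-\gamma)$.

We prove a lower bound on the AMSE that holds in every MDP and for any number of tables. For $N\le\log H$, one design depending only on $H$ and $N$ matches this bound in the worst entry of every MDP, up to a factor $O(NH^{1/(2N)})$. The exponent is optimal. On a long ring, as $H\to\infty$, the least normalized AMSE is asymptotic to $\frac18N(2N+1)^{1+1/(2N)}H^{1+1/(2N)}$ for fixed $N$, and to $\pi^{-2}H\log^2H$ for unrestricted $N$. Consequently, order $\log H/\log\log H$ tables are necessary and sufficient to come within a polylogarithmic factor of the best design in every MDP.

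## 1 Introduction

Q-learning [16] estimates the optimal Q-function of a Markov decision process (MDP) from a single trajectory. Every update uses the current estimate in its target, so noise that enters at one state is passed on to the states that precede it. Many variants keep several estimates and combine them in the target [1, 6, 9]. It is natural to ask how much accuracy the additional tables can buy.

Schmitt-Förster and Sutter [14] introduced 2RA Q-learning. It updates one of $N$ tables, chosen uniformly at random, towards a penalized target computed from the average of all tables. They show that, after multiplying the learning rate by $N$, the AMSE of the average equals that of Watkins' Q-learning. In this sense the additional tables buy nothing.

We show that this is a consequence of treating the tables equally, and we find the limit of what unequal treatment can achieve. The only change needed is to replace the uniform distribution by a geometric one, both in the selection and in the average. The tables then evolve on different time scales. On a ring, one time scale gives an error of order $H^{3/2}$, two give $H^{5/4}$ and three give $H^{7/6}$. No number of time scales gives less than order $H\log^2H$.

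**Related Work.** The closest results are the AMSE identity of [14] and its predecessor for Double Q-learning [18]. Both treat exchangeable tables and build on the covariance analysis of Devraj and Meyn [4]. The lower bound of [11] concerns the worst-case sample complexity of a single table. Recent work on target networks studies the choice of update periods [17] and the stability of averaged updates [10]. We are not aware of earlier lower bounds that cover all choices of weights and rates, or that resolve the dependence on $N$.

The optimal asymptotic covariance can be attained by other means, namely matrix gains [4] and Polyak–Ruppert averaging [12]; see also [8]. Our designs do not improve on that covariance, and our lower bounds show that they cannot reach it in general. Polyak–Ruppert averaging leaves the table inside the Bellman target unchanged, and that table is the one we study.

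Memory on geometrically spaced time scales appears in models of synapses [2] and in their use in reinforcement learning [7]. Yarotsky [19] accelerates stochastic gradient descent by designing a transfer function and approximating it with geometrically spaced poles, an idea that goes back to Newman [13]. Our construction is of this kind.

**Contribution.** Under the assumptions of Section 2, we obtain the following results.

- We give a formula for the AMSE of every admissible design, including the effect of the radius (Theorem 3.1).
- We prove a lower bound for every entry of every MDP. A geometric design with $N\le\log H$ tables matches it in the worst entry, up to a factor $O(NH^{1/(2N)})$ (Theorem 3.2).
- We solve the design problem on a ring. We find the optimal order for all $N$, and the exact asymptotic constant for fixed and for unrestricted $N$ (Theorem 4.1).
- We deduce how many tables are needed to be nearly optimal in all MDPs at once (Corollary 4.1).

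## 2 Problem Setting

Consider a finite MDP with state-action space $\mathcal X=\mathcal S\times\mathcal A$, kernel $P$, deterministic reward $r$ and discount factor $\gamma\in(0,1)$. A fixed stationary behavioral policy generates $X_n=(S_n,A_n)$. We assume that this chain is irreducible and aperiodic on $\mathcal X$, with stationary law $\mu$, and that the optimal policy $\pi^\star$ is unique. Logarithms are natural, and $C$ denotes an absolute constant unless stated otherwise.

Let $V^\star(s)=\max_aQ^\star(s,a)$, and let $P_\star$ be the transition matrix on $\mathcal X$ under $\pi^\star$. Let $\Gamma$ be the diagonal matrix with entries $\gamma^2\,\mathsf{Var}(V^\star(S_{n+1})\mid X_n=x)/\mu(x)$. For $0\le t<1$, put

$$
J_x(t)=\big\|e_x^\top(I-tP_\star)^{-1}\Gamma^{1/2}\big\|_2^2=\sum_{j,l\ge0}t^{j+l}\,\Theta_{jl}(x),
$$

where $\Theta_{jl}(x)=e_x^\top P_\star^j\Gamma(P_\star^l)^\top e_x\ge0$. The number $J_x(\gamma)$ is the optimal asymptotic variance of [4].

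A *design* consists of

- weights $w_1,\dots,w_N>0$ that sum to one;
- learning-rate constants $a_1,\dots,a_N>0$;
- the law of a selector $\beta\in\{0,1\}^N$ with $p_i=\mathbb P(\beta^{(i)}=1)>0$.

The selectors $\beta_n$ are i.i.d. and independent of the trajectory. Starting from deterministic tables, and with $\widehat Q_n=\sum_iw_iQ_n^{(i)}$, the algorithm updates the visited entry by

$$
Q^{(i)}_{n+1}(X_n)=Q^{(i)}_n(X_n)+\beta_n^{(i)}\alpha_n^{(i)}\Big(r(X_n)+\gamma\big(\max_a\widehat Q_n(S_{n+1},a)-\sqrt{\rho_n}\big)-Q_n^{(i)}(X_n)\Big).\tag{1}
$$

Here $\rho_n\ge0$ is deterministic, $\alpha^{(i)}_n=\min\{1,a_i/\nu_n\}$, and $\nu_n$ is the number of visits to $X_n$ up to and including time $n$. All results also hold with $\nu_n=n\mu(X_n)$. When $\mu$ is uniform, this choice gives the state-independent learning rates of [14].

The selector is *matched* if exactly one table is updated, table $i$ being chosen with probability $w_i$. The method of [14] is the matched design with $w_i=1/N$ and $a_i=Ng$.

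We call $g_i=a_ip_i$ the *rate* of table $i$, and set

$$
b_i=g_i-\tfrac12,\qquad K(z)=\sum_i\frac{w_ig_i}{z+b_i},\qquad m=K(0).
$$

Note that $K(1/2)=1$. A design is *admissible* if

$$
b_i>0\ \text{ for all }i\qquad\text{and}\qquad\gamma m<1.\tag{2}
$$

For one table this means $g>H/2$. In general, (2) is exactly the Hurwitz condition behind the AMSE analyses of [4, 14, 18]. If it fails, the mean recursion has a mode that decays no faster than $n^{-1/2}$; see Appendix A.

## 3 Averaging with Unequal Weights

### 3.1 Asymptotic Mean-Squared Error

For an admissible design, define

$$
R(\omega)=\mathbb E\bigg|\sum_i\frac{w_ia_i\beta^{(i)}}{\mathrm i\omega+b_i}\bigg|^2,\qquad
\mathsf V(x)=\frac1{2\pi}\int_{\mathbb R}R(\omega)\,\big\|e_x^\top(I-\gamma K(\mathrm i\omega)P_\star)^{-1}\Gamma^{1/2}\big\|_2^2\,d\omega .\tag{3}
$$

The inverse exists because $|\gamma K(z)|\le\gamma m<1$ for $\operatorname{Re}z\ge0$.

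**Theorem 3.1 (AMSE of a design).** *If the design is admissible and $n\rho_n\to\varrho\in[0,\infty)$, then for every $x\in\mathcal X$,*

$$
\lim_{n\to\infty}n\,\mathbb E\big[(\widehat Q_n(x)-Q^\star(x))^2\big]=\mathsf V(x)+\varrho\Big(\frac{\gamma m}{1-\gamma m}\Big)^2 .
$$

The proof is given in Appendix A.

**Remark 3.1 (Equal weights and the radius).** The design of [14] has the same $K$ and $R$ as Watkins' Q-learning with rate $g$. Theorem 3.1 therefore recovers their AMSE identity when $\varrho=0$. That identity is stated for any $\rho_n\to0$, but it fails for $\rho_n=\varrho/n$ with $\varrho>0$. Since the radius only adds to the limit, we study $\mathsf V$ from now on.

**Lemma 3.1 (Properties of a design).** *For an admissible design, put $d_0=1-\gamma m$, $d_i=\gamma w_ig_i/b_i$ and $D(\omega)=1-\gamma\operatorname{Re}K(\mathrm i\omega)$. Put also $c_0=Hd_0$ and $c_i=Hd_i/(2b_i+1)$.*

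*(i) We have*

$$
D(\omega)=d_0+\sum_{i\ge1}\frac{d_i\,\omega^2}{\omega^2+b_i^2},\qquad\sum_{i\ge0}d_i=1,\qquad\sum_{i\ge0}c_i=1 .
$$

*Conversely, any positive $d_i,b_i$ for which both sums equal one come from an admissible matched design.*

*(ii) On the imaginary axis, $(1-D)^2\le|K|^2\le R$ and $|\gamma K|^2\le1-D$.*

*(iii) For a matched design, $R(\omega)\le\big(1+\frac1{2\min_ib_i}\big)^2\min\{1,\max_ib_i^2/\omega^2\}$.*

*(iv) $\mathsf V(x)=\sum_{j,l}\gamma^{j+l}T_{jl}\Theta_{jl}(x)$, where $T_{jl}=\frac1{2\pi}\int_{\mathbb R}R\,K^j\overline K^{\,l}\,d\omega\ge0$.*

*Proof.* We have $\gamma K(z)=\sum_{i\ge1}d_ib_i/(z+b_i)$. This gives the formula for $D$ and the first sum. The second sum is the identity $K(1/2)=1$. For the converse, take $g_i=b_i+\frac12$, $w_i=d_ib_i/(\gamma g_i)$ and $a_i=g_i/w_i$.

In (ii), the first inequality follows from $1-D=\gamma\operatorname{Re}K$, and the second is Jensen's inequality. The third follows from the Cauchy–Schwarz inequality, because $|b/(\mathrm i\omega+b)|^2=\operatorname{Re}\big(b/(\mathrm i\omega+b)\big)$ and $\sum_{i\ge1}d_i<1$.

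A matched design has $R(\omega)=\sum_iw_ig_i^2/(\omega^2+b_i^2)$, which gives (iii).

For (iv), expand the inverse in (3). Both $K$ and the random sum defining $R$ are Laplace transforms of nonnegative functions. By Plancherel's theorem, $T_{jl}$ is an expected inner product of two nonnegative functions. ∎

### 3.2 Bounds for Every MDP

The attainable error is governed by the quantity

$$
\mathsf B(x)=H\int_0^1J_x(\gamma t)\,dt ,
$$

which does not depend on the design. It averages the optimal variance over all smaller discount factors, keeping $P_\star$ and $\Gamma$ fixed, and multiplies the result by the horizon.

For $H\ge3$ and $1\le N\le\log H$, the *geometric design* is the matched design with

$$
q=H^{1/N},\qquad w_i=\frac{q^i}{q+\dots+q^N},\qquad a_i=4NH .
$$

All tables share one learning rate, and it is proportional to $N$ as in [14].

**Theorem 3.2 (Instance-wise bounds).** *The following hold in every MDP of Section 2.*

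*(i) Every admissible design, with any number of tables, satisfies*

$$
\mathsf V(x)\ge\frac{\gamma}{6\pi}\,\mathsf B(x)\qquad\text{for all }x\in\mathcal X.
$$

*(ii) For $H\ge3$ and $1\le N\le\log H$, the geometric design is admissible and satisfies*

$$
\max_x\mathsf V(x)\le C\,NH^{1/(2N)}\max_x\mathsf B(x).
$$

*Proof.* To prove Assertion (i), put

$$
\Phi(z)=K(z)\,e_x^\top(I-\gamma K(z)P_\star)^{-1}\Gamma^{1/2}.
$$

This function is rational, vanishes at infinity and has no pole in $\operatorname{Re}z\ge0$. It is therefore the Laplace transform of a square-integrable function. By Hilbert's inequality, the Laplace transform has norm $\sqrt\pi$ as an operator on $L^2(0,\infty)$ [5, Chapter IX]. Together with Lemma 3.1(ii) and Plancherel's theorem, this gives

$$
\mathsf V(x)\ge\frac1{2\pi}\int_{\mathbb R}\|\Phi(\mathrm i\omega)\|_2^2\,d\omega\ge\frac1\pi\int_{1/2}^\infty K(z)^2J_x(\gamma K(z))\,dz .
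$$

The function $K$ is convex and decreasing on $[0,\infty)$, and it maps $[1/2,\infty)$ onto $(0,1]$. Hence, for $z\ge1/2$,

$$
|K'(z)|\le2\big(K(0)-K(1/2)\big)=2(m-1)<\frac2{\gamma H}.
$$

Substituting $t=K(z)$ yields

$$
\mathsf V(x)\ge\frac{\gamma H}{2\pi}\int_0^1t^2J_x(\gamma t)\,dt .
$$

Both factors in the integrand are nondecreasing. By Chebyshev's integral inequality, the integral is at least $\frac13\int_0^1J_x(\gamma t)\,dt$.

We now prove Assertion (ii). Since $q\ge e$, we have $0.63\,q^i/H\le w_i\le q^i/H$, and so $6\le g_i\le4Nq^i$. Moreover,

$$
m-1=\sum_i\frac{w_i}{2b_i}\le\sum_i\frac{w_i}{g_i}=\frac1{4H}.
$$

Thus the design is admissible, with $d_0\ge1/(2H)$ and $d_i\ge\gamma w_i\ge q^i/(3H)$.

Write $\omega=4Ny$. Let $I_1=[0,q]$, and let $I_i=[q^{i-1},q^i]$ for $2\le i\le N$. On $I_i$ we keep only the terms $i-1$ and $i$ of $D$, and for $y\ge H$ we keep only the term $N$. Together with Lemma 3.1(iii), this gives

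$$
6HD\ge q^{i-1}+\frac{y^2}{q^i}\ \text{ on }I_i,\qquad D\ge\frac16\ \text{ for }y\ge H,\qquad R\le2\min\Big\{1,\frac{H^2}{y^2}\Big\}.\tag{4}
$$

In particular, $6HD\ge\max\{1,2y/\sqrt q\}\ge\frac12+y/\sqrt q$ for $0\le y\le H$.

By Lemma 3.1(ii), $|\gamma K|\le e^{-D/2}$. With $k=j+l$ and $\bar\gamma=e^{-1/(24H)}$, it follows that

$$
\gamma^kT_{jl}\le\frac{8N}\pi\,\bar\gamma^k\Big(\int_0^He^{-ky/(12H\sqrt q)}\,dy+He^{-k/24}\Big)\le CNH\sqrt q\,\frac{\bar\gamma^k}{k+1}.
$$

Since $\Theta_{jl}(x)\ge0$, Lemma 3.1(iv) gives

$$
\mathsf V(x)\le CN\sqrt q\;H\int_0^1J_x(\bar\gamma t)\,dt .\tag{5}
$$

It remains to replace $\bar\gamma$ by $\gamma$. Put $U=I+(\bar\gamma-\gamma)(I-\bar\gamma P_\star)^{-1}P_\star$. This matrix is nonnegative, and its row sums equal $(1-\gamma)/(1-\bar\gamma)\le25$. For $0\le t\le1$, the resolvent identity gives the entrywise inequality

$$
(I-t\bar\gamma P_\star)^{-1}\le U(I-t\gamma P_\star)^{-1}.
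$$

By Minkowski's inequality, the integral in (5) is at most $25^2\max_{x'}\int_0^1J_{x'}(\gamma t)\,dt$. Since $\sqrt q=H^{1/(2N)}$, this completes the proof. ∎

**Remark 3.2 (Entries where averaging cannot help).** Suppose that the transition from $x$ is noisy, but no noisy pair can be reached from $x$ in one or more steps under $\pi^\star$. Then $J_x$ is constant and $\mathsf B(x)=HJ_x(\gamma)$. Every admissible design therefore exceeds the optimal variance at $x$ by a factor of at least $\gamma H/(6\pi)$.

## 4 The Ring Example

The ring has states $\mathbb Z/S\mathbb Z$, where $S\ge H$ is even, and a single action. The chain stays at $s$ or moves to $s+1$, each with probability $1/2$. The reward is $r(s)=(-1)^s$. Then $V^\star=r$, the law $\mu$ is uniform, and $\Gamma=\gamma^2S\,I$. By symmetry, $\mathsf V$ is the same at every state.

Let $\mathcal L_N$ be the infimum of $\mathsf V/(\gamma^2S)$ over all admissible designs with at most $N$ distinct rates. This class contains every admissible design with at most $N$ tables. Let $\mathcal L_\infty$ be the infimum over all admissible designs. The method of [14] has a single rate, whatever its number of tables.

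**Theorem 4.1 (Optimal error on the ring).**

*(i) Let $H\ge36$, $N\in\mathbb N\cup\{\infty\}$ and $N_*=\min\{N,\lfloor\log H\rfloor\}$. Then*

$$
C^{-1}N_*^2H^{1+1/(2N_*)}\le\mathcal L_N\le C\,N_*^2H^{1+1/(2N_*)}.
$$

*(ii) For fixed $N$, as $H\to\infty$ and $S/H\to\infty$,*

$$
\mathcal L_N=(1+o(1))\,\frac{N(2N+1)^{1+1/(2N)}}8\,H^{1+1/(2N)}.
$$

*(iii) We always have $\mathcal L_\infty\ge\pi^{-2}H\big(\log^2(4H)-2\pi\big)$. As $H\to\infty$ and $S/H\to\infty$,*

$$
\mathcal L_\infty=(1+o(1))\,\pi^{-2}H\log^2H .
$$

The proof starts by reducing $\mathsf V$ to a scalar integral.

**Lemma 4.1 (Reduction).** *For an admissible design, let $L=\frac1\pi\int_0^\infty R(\omega)/D(\omega)\,d\omega$. On the ring,*

$$
L\le\frac{\mathsf V}{\gamma^2S}\le L\coth(Sd_0/2).
$$

*Proof.* The matrix $P_\star$ is circulant, with eigenvalues $\lambda(\vartheta)=(1+e^{\mathrm i\vartheta})/2$ for $\vartheta\in2\pi\mathbb Z/S$. For $|\zeta|<1$, put $\chi=\zeta/(2-\zeta)$, so that $1-\zeta\lambda(\vartheta)=(1-\zeta/2)(1-\chi e^{\mathrm i\vartheta})$. Summing the Poisson kernel over the $S$th roots of unity gives

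$$
\frac1S\sum_\vartheta|1-\zeta\lambda(\vartheta)|^{-2}=\frac1{1-\operatorname{Re}\zeta}\;\operatorname{Re}\frac{1+\chi^S}{1-\chi^S}.\tag{6}
$$

For $\zeta=\gamma K(\mathrm i\omega)$ we have $|\chi|\le|\zeta|\le1-d_0$, which proves the upper bound.

Next, $\Theta_{jl}/(\gamma^2S)$ is the probability that independent $\mathrm{Bin}(j,\frac12)$ and $\mathrm{Bin}(l,\frac12)$ variables agree modulo $S$. This is at least the probability $\Theta_{jl}^\infty$ that they are equal. Letting $S\to\infty$ in (6) shows that $\sum_{j,l}\zeta^j\bar\zeta^{\,l}\Theta^\infty_{jl}=1/(1-\operatorname{Re}\zeta)$. Since $T_{jl}\ge0$, the lower bound follows from Lemma 3.1(iv). ∎

*Proof of Theorem 4.1.* In Lemma 3.1(i) we may merge terms with equal rates. So let $b_1<\dots<b_k$ with $k\le N$.

**Assertion (i).** For the upper bound, use the geometric design with $N_*$ tables. It has $Sd_0\ge1/2$. By (4),

$$
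L\le\frac{4N_*}\pi\Big(\sum_{i=1}^{N_*}\int_0^\infty\frac{12H\,dy}{q^{i-1}+y^2/q^i}+12H\Big)\le40N_*^2H\sqrt q .
$$

For the lower bound, put $u_0=0$, $u_i=\log\max\{b_i,1\}$ and $\Lambda=\log(H/6)$. Let $\omega=e^u\ge1$. Since $2b_i+1\le3e^{u_i}$, Lemma 3.1(i) gives

$$
\frac{HD(\omega)}\omega\le\varphi(u):=3\sum_{i=0}^kc_i\,e^{-|u-u_i|}\le3 .
$$

For $0\le u\le\Lambda$ we thus have $D\le1/2$, and hence $R\ge1/4$ by Lemma 3.1(ii). Therefore

$$
L\ge\frac H{4\pi}\int_0^\Lambda\frac{du}{\varphi(u)} .
$$

For $\ell\ge0$, let $E_\ell$ be the set of $u\in[0,\Lambda]$ at distance at least $\ell$ from all of $u_0,\dots,u_k$. Then $\int_{E_\ell}\varphi\le6e^{-\ell}$, and the Cauchy–Schwarz inequality yields

$$
L\ge\frac H{24\pi}\,|E_\ell|^2e^\ell .\tag{7}
$$

We have $\sum_{i\ge1}d_i=\gamma m\ge\gamma$ and $\sum_{i\ge1}d_i/(2b_i+1)\le1/H$. These force $2b_k+1\ge H-1$, so $u_k\ge\Lambda$. The points $u_0$ and $u_k$ therefore each exclude length at most $\ell$ from $[0,\Lambda]$, and every other point excludes at most $2\ell$. For finite $N$, this gives $|E_\ell|\ge\Lambda-2N\ell$.

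Note that $\Lambda\ge\frac12\log H$. If $N\le\log H$, take $\ell=\Lambda/(2N)-\frac14\ge0$. Then $|E_\ell|\ge N/2$ and $e^\ell\ge\frac14H^{1/(2N)}$, as required. Otherwise take $\ell=0$ and use $N_*^2H^{1/(2N_*)}\le e\log^2H$.

**Assertion (ii).** Put $\tau=H^{1/(2N)}$. For the lower bound, it suffices to consider a sequence of designs with $H\to\infty$ and $L=O(H\tau)$.

The points $\min\{u_i,\Lambda\}$ divide $[0,\Lambda]$ into at most $k\le N$ intervals. If one of them has length $\Delta\ge2$, then (7) with $\ell=\Delta/2-1$ shows that $\Delta\le2\log\tau+O(1)$. The lengths add up to $2N\log\tau-\log6$. So for large $H$ we have $k=N$, and every length equals $2\log\tau+O(1)$. Thus $b_i\asymp\tau^{2i}$ for $1\le i<N$, while $b_N\ge H/6$. It follows that $d_i\to0$ for $i<N$, and so $d_N\to1$.

Pass to a subsequence along which $c_i\to c_i^*$ and the following bounded quantities converge:

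$$
\xi_i=\lim\frac{Hd_i}{\tau^{2i}}\quad(0\le i<N),\qquad\eta_i=\lim\frac{Hd_i\tau^{2i}}{b_i^2}\quad(1\le i\le N).
$$

The limits satisfy

$$
\xi_0=c_0^*,\qquad\xi_i\eta_i=(2c_i^*)^2\quad(1\le i<N),\qquad\eta_N=(2c_N^*)^2.
$$

The last identity uses $\tau^{2N}=H$ and $d_N\to1$.

Fix $y>0$ and $1\le i\le N$, and let $\omega=\tau^{2i-1}y$. Only the terms $i-1$ and $i$ of $D$ survive in the limit, and

$$
\frac{HD(\omega)}{\tau^{2i-2}}\longrightarrow\xi_{i-1}+\eta_iy^2 .\tag{8}
$$

In particular $D(\omega)\to0$, so $\liminf R(\omega)\ge1$. When $y$ ranges over a compact subset of $(0,\infty)$, these $N$ frequency ranges are eventually disjoint. Fatou's lemma and the AM–GM inequality give

$$
\liminf\frac L{H\tau}\ge\frac1\pi\sum_{i=1}^N\int_0^\infty\frac{dy}{\xi_{i-1}+\eta_iy^2}
=\frac12\sum_{i=1}^N(\xi_{i-1}\eta_i)^{-1/2}
\ge\frac N2\Big(c_0^*\prod_{i=1}^N(2c_i^*)^2\Big)^{-1/(2N)} .\tag{9}
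$$

Subject to $\sum_{i\ge0}c_i^*=1$, the product is largest at

$$
c_0^*=\frac1{2N+1},\qquad c_1^*=\dots=c_N^*=\frac2{2N+1}.
$$

There the right side of (9) equals $\frac18N(2N+1)^{1+1/(2N)}$.

To attain this value, fix the $c_i$ at the maximizer and take $b_i=t_i\tau^{2i}$ for $1\le i<N$. Then $\xi_i=2c_it_i$ and $\eta_i=2c_i/t_i$ for these $i$. The constants $t_i>0$ can be chosen successively so that all $N$ products $\xi_{i-1}\eta_i$ are equal. The values $c_i$ now determine $d_0,\dots,d_{N-1}$. Choose $d_N$ so that $\sum_id_i=1$, and then $b_N$ so that $c_N$ has the prescribed value. For large $H$, Lemma 3.1(i) provides a matched design with these parameters, and $R\le1+o(1)$ by Lemma 3.1(iii).

On $[b_{i-1},b_i]$, with $b_0=0$, we have $D\ge\frac12(d_{i-1}+d_i\omega^2/b_i^2)$. This justifies dominated convergence in (8). The range $\omega>b_N$ contributes only $O(H)$, by Lemma 3.1(iii). Hence $L/(H\tau)$ converges to the right side of (9). Finally, $Sd_0\to\infty$, so Lemma 4.1 completes the proof of (ii).

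**Assertion (iii).** Integrating the formula in Lemma 3.1(i) term by term gives

$$
\int_0^\infty\frac{D(\omega)}{\omega^2+1/4}\,d\omega=\pi\Big(d_0+\sum_{i\ge1}\frac{d_i}{2b_i+1}\Big)=\frac\pi H .
$$

By the Cauchy–Schwarz inequality,

$$
\int_0^H\frac{d\omega}{D(\omega)}\ge\frac H\pi\Big(\int_0^H\frac{d\omega}{\sqrt{\omega^2+1/4}}\Big)^2\ge\frac H\pi\log^2(4H).
$$

Since $R/D\ge(1-D)^2/D\ge1/D-2$, the lower bound follows.

For the upper bound, fix a small $\delta>0$. Take the matched design with

$$
N=\lceil\delta^{-1}\log H\rceil,\qquad w_i\propto e^{\delta i},\qquad a_i=a=(1+\delta)NH/2 .
$$

Then $g_1\asymp_\delta\log H$ and $g_N\asymp_\delta H\log H$, so $b_i/g_i\to1$ uniformly in $i$. It follows that $m-1=(1+o(1))N/(2a)$ and $Hd_0\to\delta/(1+\delta)$. Thus the design is admissible for large $H$, with $Sd_0\to\infty$ and $R\le1+o(1)$.

Also $d_i=(1+o(1))g_i/a$. For $g_1/\delta\le\omega\le\delta g_N$, we therefore have

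$$
D(\omega)\ge(1-o(1))\frac\omega a\sum_i\frac1{2\cosh(\log\omega-\log g_i)}\ge(1-O(\delta)-o(1))\frac{\pi\omega}{2a\delta}.
$$

Here we compared a Riemann sum of mesh $\delta$ with $\int_{\mathbb R}du/(2\cosh u)=\pi/2$. Since $g_N/g_1\le H$, this range contributes at most $(1+O(\delta)+o(1))\pi^{-2}H\log^2H$ to $L$.

Below this range, $D\ge d_0$. Above it, $D$ is bounded below by a positive constant depending on $\delta$, and Lemma 3.1(iii) applies. Both remaining ranges therefore contribute $O_\delta(H\log H)$. Letting $H\to\infty$ and then $\delta\to0$ completes the proof. ∎

**Corollary 4.1 (Number of tables).** *Let $H\ge36$ and $1\le N\le\log H$. For a given MDP, let $\mathsf V^*$ be the infimum of $\max_x\mathsf V(x)$ over all admissible designs, with any number of tables.*

*(i) In every MDP of Section 2, the geometric design with $N$ tables has $\max_x\mathsf V(x)\le CNH^{1/(2N)}\,\mathsf V^*$.*

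*(ii) On the ring, every admissible design with at most $N$ distinct rates has*

$$
\max_x\mathsf V(x)\ge\frac{N^2H^{1/(2N)}}{C\log^2H}\,\mathsf V^* .
$$

*In particular, order $\log H/\log\log H$ tables are necessary and sufficient for one design to be within a factor $(\log H)^{O(1)}$ of $\mathsf V^*$ in every MDP.*

*Proof.* Assertion (i) combines the two parts of Theorem 3.2. Assertion (ii) follows from Theorem 4.1(i), applied with $N$ and with $\infty$. Finally, $H^{1/(2N)}=(\log H)^{O(1)}$ holds exactly when $N=\Omega(\log H/\log\log H)$. ∎

**Remark 4.1 (Selection of the learning rate).** In the asymptotically optimal design of Theorem 4.1(ii),

$$
a_i=\frac{\gamma Hg_i}{2c_ib_i}=(1+o(1))\frac{(2N+1)H}4\qquad\text{for every }i.
$$

So the optimization returns a learning rate that is asymptotically common to all tables, as in [14]. The gain comes from the unequal weights and selection probabilities.

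## 5 Discussion and Conclusion

The AMSE identity for 2RA Q-learning can be improved, and the improvement is governed by the number of distinct rates. On a long ring, the optimal variance $J_x(\gamma)$ is asymptotic to $\gamma^2SH$ by (6). Relative to it, the best design with $N$ rates loses a factor of order $H^{1/(2N)}$ for fixed $N$. The best design of any size loses $(1+o(1))\pi^{-2}\log^2H$.

The gains require long horizons. For one table, $L=g^2/\big(2\sqrt{b(b-\gamma g)}\big)$. At $H=1000$ and $g=750$ this is about $20.5H$, while Theorem 4.1(iii) gives $\mathcal L_\infty\ge6.3H$. On a long ring at this horizon, no admissible design gains more than a factor $3.3$.

Our results concern positive weights and learning rates of order $1/n$. The upper bound for general MDPs controls the worst entry, and the two parts of Corollary 4.1 differ by logarithmic factors. We make no claim about other step-size schedules, tied optimal actions or finite-time behavior.

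## Appendix A: Linearization Results

We prove Theorem 3.1, using the Poisson equation as in [3] and a comparison argument as in [15]. In this appendix, constants may depend on the MDP, the design, the radii, the initialization and the moment order $p\ge2$. We write $\|\cdot\|_{L^p}$ for the norm of a random vector.

**Mean dynamics.** Put $\theta_n^{(i)}=Q_n^{(i)}-Q^\star$ and $\widehat\theta=\sum_iw_i\theta^{(i)}$. With $\mathcal T$ denoting the Bellman optimality operator, define

$$
F(\theta)^{(i)}=g_i\big(\mathcal T(Q^\star+\widehat\theta)-Q^\star-\theta^{(i)}\big),\qquad(\mathsf A\theta)^{(i)}=g_i\big(\gamma P_\star\widehat\theta-\theta^{(i)}\big).
$$

Since $\pi^\star$ is unique, $F=\mathsf A$ near zero. Both maps are Lipschitz, so $\|F(\theta)-\mathsf A\theta\|\le C\|\theta\|^2$.

Let $\kappa_0\in(0,\min_ig_i)$ be the unique solution of $\gamma\sum_iw_ig_i/(g_i-\kappa_0)=1$. The constant tables $\theta^{(i)}\equiv g_i/(g_i-\kappa_0)$ form an eigenvector of $\mathsf A$ with eigenvalue $-\kappa_0$. Condition (2) is equivalent to $\kappa_0>1/2$, so it is necessary for $\mathsf A+I/2$ to be Hurwitz.

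Assume (2), and fix $\kappa\in(\frac12,\min\{1,\kappa_0\})$ and $G\ge\max\{1,\max_ig_i\}$. Put $v_i=g_i/(g_i-\kappa)$ and use the norm $\|\theta\|=\max_{i,x}|\theta^{(i)}(x)|/v_i$. We have $\gamma\sum_iw_iv_i\le1$ and $g_i(v_i-1)=\kappa v_i$, and $\mathcal T$ is a $\gamma$-contraction in the maximum norm. These facts give

$$
\|\theta+F(\theta)/G\|\le(1-\kappa/G)\|\theta\|,\qquad\|I+\mathsf A/n\|\le1-\kappa/n\quad(n\ge G).\tag{10}
$$

In particular, $\mathsf A+I/2$ is Hurwitz.

**Decomposition of the noise.** Each update in (1) is a convex combination, so $\theta_n$ is bounded by a deterministic constant. The finite Markov chain $Z_n=(X_n,\beta_n,S_{n+1})$ is geometrically ergodic. Put $\Pi_n(i,x)=a_i\beta_n^{(i)}\mathbf 1\{X_n=x\}/\mu(x)$, and define

$$
\begin{aligned}
W_n(i,x)&=\Pi_n(i,x)\big(r(x)+\gamma V^\star(S_{n+1})-Q^\star(x)\big),\\
f(\theta,h,Z_n)(i,x)&=\Pi_n(i,x)\Big(\gamma\max_a(Q^\star+\widehat\theta)(S_{n+1},a)-\gamma V^\star(S_{n+1})-\gamma h-\theta^{(i)}(x)\Big).
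\end{aligned}
$$

Then

$$
\theta_{n+1}=\theta_n+\tfrac1n(I+\mathcal E_n)\big(W_n+f(\theta_n,\sqrt{\rho_n},Z_n)\big),
$$

where $\mathcal E_n$ is diagonal with entries $n\mu(X_n)\alpha_n^{(i)}/a_i-1$. These entries are always $O(n)$, and visit counts of a finite ergodic chain satisfy Hoeffding's inequality. Hence $\|\mathcal E_n\|_{L^p}=O(n^{-1/2})$ and $\|\theta_{n+1}-\theta_n\|_{L^p}=O(1/n)$. By the Bellman equation, $W_n$ and $\mathcal E_nW_n$ are martingale differences for the filtration of $(Z_n)$.

The stationary mean of $f(\theta,h,\cdot)$ is $F(\theta)-h\mathsf d$, where $\mathsf d(i,x)=\gamma g_i$. Let $\mathcal P$ be the kernel of $(Z_n)$, and put

$$
\hat f=\sum_{k\ge0}\mathcal P^k\big(f-F(\theta)+h\mathsf d\big).
$$

This function is Lipschitz in $(\theta,h)$ and vanishes at $(\theta,h)=(0,0)$. With $h_n=\sqrt{\varrho/n}$ and $\psi_n=\mathcal P\hat f(\theta_n,h_n,Z_{n-1})$, we have

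$$
\begin{aligned}
f(\theta_n,h_n,Z_n)-F(\theta_n)+h_n\mathsf d
={}&\big[\hat f(\theta_n,h_n,Z_n)-\psi_n\big]+\big[\psi_n-\psi_{n+1}\big]\\
&+\big[\psi_{n+1}-\mathcal P\hat f(\theta_n,h_n,Z_n)\big].
\end{aligned}
$$

The first bracket is a martingale difference, and the third is $O(1/n)$ in $L^p$. Since $\sqrt{\rho_n}-h_n=o(n^{-1/2})$, we arrive at

$$
\theta_{n+1}=\theta_n+\tfrac1n\big(F(\theta_n)-h_n\mathsf d+W_n+M_n+\psi_n-\psi_{n+1}+y_n\big).\tag{11}
$$

Here $\psi_n$ is bounded, $M_n$ is a martingale difference, and

$$
\|M_n\|_{L^p}\le C\big(\|\theta_n\|_{L^p}+n^{-1/2}\big),\qquad\|y_n\|_{L^p}\le Cn^{-1/2}\|\theta_n\|_{L^{2p}}+o(n^{-1/2}).
$$

**Weighted sums.** Fix an integer $n_0\ge G+1$. For $B\in\{-GI,\mathsf A\}$ and a sequence $(Y_k)$, put

$$
\mathsf S_n^B(Y)=\sum_{k=n_0}^{n-1}\frac1k\prod_{j=k+1}^{n-1}\Big(I+\frac Bj\Big)Y_k .
$$

By (10), the matrix products have norm $O((k/n)^\kappa)$. Since $\frac12<\kappa<1$, we have three estimates in $L^p$.

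- If $Y$ is a martingale difference sequence with $\|Y_k\|_{L^p}=O(1)$, then $\mathsf S_n^B(Y)=O(n^{-1/2})$ by Burkholder's inequality.
- If $\|Y_k\|_{L^p}=O(k^{-1/2})$, then $\mathsf S_n^B(Y)=O(n^{-1/2})$ by the triangle inequality.
- If $Y_k=\psi_k-\psi_{k+1}$, then $\mathsf S_n^B(Y)=O(n^{-\kappa})$ by summation by parts.

The first two estimates remain true with $o$ in place of $O$.

**Moment bound.** Let $\Xi_n$ be $\mathsf S_n^{-GI}$ applied to all terms in the bracket of (11) except $F(\theta_n)$. The three estimates give $\|\Xi_n\|_{L^p}=O(n^{-1/2})$. Moreover,

$$
\theta_{n+1}-\Xi_{n+1}=\Big(1-\frac Gn\Big)(\theta_n-\Xi_n)+\frac Gn\Big(\theta_n+\frac{F(\theta_n)}G\Big).
$$

By (10),

$$
\|\theta_{n+1}-\Xi_{n+1}\|\le(1-\kappa/n)\|\theta_n-\Xi_n\|+(G/n)\|\Xi_n\| .
$$

Taking $L^p$ norms and using $\kappa>1/2$ shows that $\|\theta_n\|_{L^p}=O(n^{-1/2})$ for every $p$.

**The limit.** It follows that $\|F(\theta_n)-\mathsf A\theta_n\|_{L^2}=O(1/n)$, $\|M_n\|_{L^2}=o(1)$ and $\|y_n\|_{L^2}=o(n^{-1/2})$. Applying the three estimates with $B=\mathsf A$ to (11) gives

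$$
\theta_n=\mathsf S_n^{\mathsf A}(W)-\mathsf S_n^{\mathsf A}(h\mathsf d)+o(n^{-1/2})\qquad\text{in }L^2 .
$$

The first term is centered and the second is deterministic. The covariance of $W_n$ converges to the matrix $\Sigma_W$ with blocks $a_ia_j\mathbb E[\beta^{(i)}\beta^{(j)}]\,\Gamma$.

Put $\widetilde{\mathsf A}=\mathsf A+I/2$. In the variable $u=\log(n/k)$, the sums defining $\mathsf S_n^{\mathsf A}$ are Riemann sums whose tails are controlled by (10). Hence

$$
n\operatorname{Cov}(\theta_n)\to\int_0^\infty e^{\widetilde{\mathsf A}u}\,\Sigma_W\,e^{\widetilde{\mathsf A}^\top u}\,du,\qquad\sqrt n\,\mathbb E[\theta_n]\to\sqrt\varrho\;\widetilde{\mathsf A}^{-1}\mathsf d .
$$

Finally, for $\operatorname{Re}z\ge0$, the solution of $(zI-\widetilde{\mathsf A})\theta=Y$ satisfies

$$
\widehat\theta=(I-\gamma K(z)P_\star)^{-1}\sum_i\frac{w_iY^{(i)}}{z+b_i}.
$$

With $z=\mathrm i\omega$, Plancherel's theorem identifies the limit of $n\,\mathsf{Var}(\widehat\theta_n(x))$ as $\mathsf V(x)$ in (3). With $z=0$ and $Y=\mathsf d$, we obtain $\sqrt n\,\mathbb E[\widehat\theta_n(x)]\to-\sqrt\varrho\,\gamma m/(1-\gamma m)$. Adding the variance and the squared mean proves Theorem 3.1. ∎
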